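# Asymptotic distribution of DEA efficiency scores without curvature conditions: the possible limits, and existence in tame models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The available limit theorems for data envelopment analysis (DEA) scores require a smooth, curved frontier and a density that is positive on it. We drop these requirements and consider any point whose input ray meets the interior of the production set. For iid data with $p$ inputs, $q$ outputs and an arbitrary distribution, every nondegenerate limit law of the input score is, up to location and scale, a positive power or the logarithm of $U\Gamma$. Here $\Gamma$ is a gamma variable of shape $p+q$, and $U\in(0,1]$ is independent of it. If the data generating process is tame, as is any process specified by exponentials, logarithms and analytic functions on compact boxes, such a limit exists except in two explicitly described cases. A bounded density with a finite moment excludes both exceptions. We also give a confidence interval that does not use the rate and is asymptotically exact whenever the scaled error has a nondegenerate limit.

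KEYWORDS. Frontier model, data envelopment analysis, efficiency scores, asymptotic distribution, extremal types, halfspace depth, o-minimality.

## 1 Introduction

Let $\Psi\subset\mathbb R_+^p\times\mathbb R_+^q$ be a convex, free disposable set of feasible input–output pairs. The input efficiency of a unit $(x_0,y_0)$ is the smallest factor $\theta_0$ for which $(\theta_0x_0,y_0)$ is feasible. Data envelopment analysis (DEA) estimates it by the corresponding factor $\hat\theta_n$ for the convex, free disposable hull of $n$ observed units. Inference on $\theta_0$ requires the asymptotic distribution of $\hat\theta_n$.

Kneip, Park and Simar (1998) found the rate $n^{-2/(p+q+1)}$ for smooth frontiers. The limit law was obtained by Gijbels, Mammen, Park and Simar (1999) for $p=q=1$, by Jeong and Park (2006) for one output, and by Kneip, Simar and Wilson (2008) in general. Jeong (2004) expressed it through the convex hull of a uniform sample above a paraboloid. Park, Jeong and Simar (2010) treated conical hulls, and Simar, Vanhems and Wilson (2012) treated directional distances. These limit theorems rest on a nonsingular quadratic approximation of the frontier, or of a section of the cone, and on a positive density there. The results we know outside this setting concern orders of magnitude. Kneip, Simar and Wilson (2016) showed that $\hat\theta_n$ has rate $n^{-2/(p+q)}$ under constant returns to scale. Hayakawa, Lyons and Oberhauser (2023) showed that, for any distribution, halfspace depth determines up to a dimensional factor the sample size at which a convex hull captures a given point.

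The aim of this paper is a limit theory that needs no local approximation of the frontier. Throughout, the input ray of $(x_0,y_0)$ is assumed to meet the interior of $\Psi$.

- Theorem 1 gives the form of every nondegenerate limit law, for an arbitrary distribution of the data.
- Theorem 2, the main result, decides at every such point of every tame model whether a limit exists, and gives the normalization. For a tame model with a bounded density and a finite moment, a limit always exists. The frontier may have kinks, flat faces, slacks or a singular Hessian, and the density may vanish on it.

Tameness is not implied by the assumptions of Jeong (2004). Section 4 shows that smoothness and strict convexity cannot replace it. That section also gives a simulable description of the limit in a class that contains Jeong's theorem and constant returns to scale, without tameness. The law of the factor $U$ depends on the model, and we do not determine which laws of $U$ occur.

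## 2 DEA Estimator

Put $m=p+q$. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be iid with law $P$ on $\mathbb R_+^m$, and fix $(x_0,y_0)\in\mathbb R^m_+$. A subset of $\mathbb R_+^m$ is free disposable if, with $(x,y)$, it contains all $(\tilde x,\tilde y)$ such that $\tilde x\ge x$ and $0\le\tilde y\le y$.

ASSUMPTION 1. (a) $\Psi$ is the smallest closed, convex, free disposable set with $P(\Psi)=1$. (b) For some $t>0$, the point $(tx_0,y_0)$ is interior to $\Psi$.

Part (a) places no restriction on $P$. In particular, no density is assumed. With $\inf\emptyset=\infty$, the true and the estimated input scores are
$$\theta_0=\inf\{t>0\mid (tx_0,y_0)\in\Psi\},$$
$$\hat\theta_n=\inf\Big\{t>0\;\Big|\; tx_0\ge\sum_{i=1}^n\xi_iX_i,\ y_0\le\sum_{i=1}^n\xi_iY_i\ \text{ for some }\xi_i\ge0\text{ with }\sum_{i=1}^n\xi_i=1\Big\}.$$
Let $\Pi=\{\pi=(\pi_x,\pi_y)\in\mathbb R_+^m\mid \pi_x'x_0=1\}$ and $\ell_\pi(x,y)=\pi_x'x-\pi_y'(y-y_0)$. Linear programming duality gives
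$$\hat\theta_n=\sup_{\pi\in\Pi}\ \min_{i\le n}\ \ell_\pi(X_i,Y_i).\tag{2.1}$$

All normalizations will be expressed through a version of halfspace depth and its inverse:
$$D(t)=\inf_{\pi\in\Pi}\Pr\{\ell_\pi(X,Y)\le t\},\qquad Q(s)=\inf\{t\mid D(t)\ge s\},\quad s>0.$$
As an infimum of distribution functions, $D$ is nondecreasing and right-continuous.

By Assumption 1, a hyperplane supporting $\Psi$ at $(\theta_0x_0,y_0)$ provides $\pi_0\in\Pi$ with $\ell_{\pi_0}\ge\theta_0$ on $\Psi$. Hence $\hat\theta_n\ge\theta_0$ almost surely, and $D(t)=0$ for $t<\theta_0$.

For $t>\theta_0$ we have $D(t)>0$. Otherwise, scale a minimizing sequence to unit length and take a limit point $(\pi_x,\pi_y)\ge0$. Fatou's lemma gives $\pi_x'(X-tx_0)-\pi_y'(Y-y_0)\ge0$ almost surely. This inequality then holds on $\Psi$, which is impossible because $(tx_0,y_0)$ is an interior point. It follows that $Q(s)\downarrow\theta_0$ as $s\downarrow0$.

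We next decompose according to the observations that determine the score. This device is used by Wagner and Welzl (2001) and Campi and Garatti (2008). Since $P$ is arbitrary, ties have to be broken.

Give the observations independent uniform labels $\tau_i\in(0,1)$, and put $t_1=\theta_0+1$. For a finite list $A$ of labelled points and $\varepsilon>0$, maximize $t$ subject to
$$\pi\in\Pi,\qquad t\le t_1,\qquad t\le \ell_\pi(x,y)+\varepsilon\tau\quad\text{for }(x,y,\tau)\in A.$$
Let $(\pi_\varepsilon(A),t_\varepsilon(A))$ be the maximizer with the smallest Euclidean norm of $\pi$. As $\varepsilon\downarrow0$, $t_\varepsilon(A)$ decreases to $t(A)$, the minimum of $t_1$ and the DEA score computed from $A$.

The slack $\ell_{\pi_\varepsilon(A)}(x,y)+\varepsilon\tau-t_\varepsilon(A)$ of any labelled point is semialgebraic in $\varepsilon$, so its sign is constant for small $\varepsilon$. We say that the point *hits* $A$ if this sign is zero or negative. A list is a *basis* if all its members hit it. By the Tarski–Seidenberg theorem, both conditions are semialgebraic for lists of a given length.

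Let $V(A)$ be the probability that a new labelled observation hits $A$. If $t<t(A)$ and $\varepsilon<t(A)-t$, every point with $\ell_{\pi_\varepsilon(A)}\le t$ has negative slack. Letting $\varepsilon\downarrow0$ gives $V(A)\ge D(t)$ by dominated convergence. Therefore
$$R(A)=D(t(A)-)/V(A)\in[0,1],\qquad\text{with } 0/0=0 .$$
Let $A_k$ consist of the first $k$ labelled observations. Define measures $\mu_k$ on $[0,1]^2$ and variables $Z_n$ by
$$\mu_k(\cdot)=\Pr\{A_k\text{ is a basis},\ (V(A_k),R(A_k))\in\cdot\,\},\qquad Z_n=nD\big((\hat\theta_n\wedge t_1)-\big).$$

**Lemma 1** *Under Assumption 1, the following hold for $n\ge m$.*

*(a) For every bounded or nonnegative Borel function $H$,*
$$EH(Z_n)=\sum_{k=0}^m\binom nk\int H(nvu)(1-v)^{n-k}\,\mu_k(dv,du).$$

*(b) There is a constant $C$ such that $\mu_k\{v\le\varepsilon\}\le C\varepsilon^k$ for all $\varepsilon>0$ and $k\le m$.*

*(c) For $0<\eta<1$ there is $C_\eta\ge1$, not depending on $n$, such that $Ee^{(1-\eta)Z_n}\le C_\eta$ and*
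$$(1-D(t))^n\le\Pr(\hat\theta_n>t)\le C_\eta e^{-(1-\eta)nD(t)}\qquad\text{for }t<t_1 .$$

PROOF. (a) The affine hull of $\Pi\times\mathbb R$ has dimension $m$. For any $m+1$ observations, some nontrivial combination $\sum\lambda_i\{t-\ell_\pi(X_i,Y_i)\}$ is therefore constant on it, with $\lambda$ not depending on the labels. If all $m+1$ constraints are active for all small $\varepsilon$, then $\varepsilon\sum\lambda_i\tau_i$ is constant in $\varepsilon$. This event has probability zero. So almost surely the list $B$ of members of $A_n$ that hit $A_n$ has length at most $m$.

By convexity, deleting or adding strictly slack constraints does not change the solution. Hence $t(B)=t(A_n)$ and $Z_n=nV(B)R(B)$. For the same reason, $B$ consists of the first $k$ observations exactly when $A_k$ is a basis and none of the other $n-k$ observations hits it. Exchangeability now gives (a).

(b) For small $\varepsilon$, take $H=1$ and $n=\lfloor1/\varepsilon\rfloor$ in (a). This gives $\binom nk(1-\varepsilon)^n\mu_k\{v\le\varepsilon\}\le1$. For the remaining $\varepsilon$, enlarge $C$.

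(c) By (a), $Ee^{(1-\eta)Z_n}\le e^m\sum_kn^k\int e^{-\eta nv}d\mu_k$, which is bounded by (b). Since $\hat\theta_n>t$ implies $Z_n\ge nD(t)$, Markov's inequality gives the upper bound. The lower bound follows from (2.1) by considering one $\pi$ at a time. ∎

Bounds like those in (c) appear in Hayakawa, Lyons and Oberhauser (2023).

## 3 Main Results

### 3.1 Form of the limit distribution

Write $\Gamma_k$ for a gamma variable of shape $k$ and scale one, and $\Rightarrow$ for convergence in distribution.

For real $s\ge1$ and $1\le k\le m$, let $\nu_{k,s}$ be $s^k$ times the image of $\mu_k$ under $(v,u)\mapsto(sv,u)$. Lemma 1(b) gives
$$\nu_{k,s}([0,L]\times[0,1])\le CL^k\qquad\text{for all }L>0.\tag{3.1}$$
Let $n=\lfloor s\rfloor\to\infty$. The factor $\binom nks^{-k}(1-v/s)^{n-k}$ tends to $e^{-v}/k!$ locally uniformly, and it is eventually at most $e^{-v/2}$ on $[0,s]$. The term $k=0$ in Lemma 1(a) vanishes in the limit, because $V(\emptyset)\ge D(t_1-)>0$. Thus, for bounded continuous $H$,
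$$EH(Z_{\lfloor s\rfloor})=\sum_{k=1}^m\frac1{k!}\int H(vu)e^{-v}\,\nu_{k,s}(dv,du)+o(1).\tag{3.2}$$
The integrals here are continuous under vague convergence of measures satisfying (3.1).

**Lemma 2** *Under Assumption 1, if $Z_n\Rightarrow Z$, then $Z$ has the law of $U\Gamma_m$ for some $U\in[0,1]$ independent of $\Gamma_m$.*

PROOF. By (3.1), the averages $(\log T)^{-1}\int_1^T\nu_{k,s}\,ds/s$ have vague limits $\nu_k$, $1\le k\le m$, along some sequence $T\to\infty$. Replacing $\nu_{k,s}$ by $\nu_{k,\lambda s}$, for fixed $\lambda>1$, does not change these limits. Hence $\nu_k$ equals $\lambda^k$ times its image under $v\mapsto\lambda v$. It follows that $\nu_k([0,L]\times E)=L^k\rho_k(E)$ for a finite measure $\rho_k$ on $[0,1]$.

Averaging (3.2) in the same way gives
$$EH(Z)=\sum_{k=1}^m\int EH(u\Gamma_k)\,\rho_k(du).$$
The choice $H=1$ shows that $\sum_k\rho_k$ has mass one. Finally, for $k<m$, $\Gamma_k$ is distributed as $\Gamma_m$ times an independent Beta$(k,m-k)$ variable. ∎

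For constants $a_n>0$ and $b_n$, put
$$W_n=\frac{\hat\theta_n-b_n}{a_n},\qquad \varphi_n(z)=\frac{Q(z/n)-b_n}{a_n}.$$

**Lemma 3** *Under Assumption 1, suppose that $\varphi_n\to\varphi$ pointwise on $(0,\infty)$, where $\varphi$ is finite, continuous and strictly increasing. Then $Z_n$ is asymptotically tight in $(0,\infty)$, and $W_n-\varphi(Z_n)\to0$ in probability.*

PROOF. Tightness at infinity follows from Lemma 1(c). Fix $z>0$. For large $n$ there is $t<t_1$ with $Q(z/n)<t<Q(2z/n)$. Then $z\le nD(t)<2z$, so
$$\Pr(Z_n\ge z)\ge\Pr(\hat\theta_n>t)\ge(1-2z/n)^n.$$
This gives tightness at zero.

Whenever $0<z<Z_n<z'$, the definitions give $Q(z/n)\le\hat\theta_n\wedge t_1\le Q(z'/n)$. The monotone functions $\varphi_n$ converge locally uniformly, and $\Pr(\hat\theta_n\ge t_1)\to0$ by Lemma 1(c). The second claim follows. ∎

Let $h_\gamma(z)=z^\gamma$ for $\gamma>0$, $h_0(z)=\log z$, and $h_\gamma(z)=-z^\gamma$ for $\gamma<0$. We use the Fisher–Tippett–Gnedenko theorem in quantile form (de Haan and Ferreira, 2006, Section 1.1):

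> Let $J$ be nondecreasing and $\alpha_k>0$. Suppose that $\alpha_kJ(kz)+\beta_k\to\varphi(z)$ as $k\to\infty$ through the integers, at all continuity points $z>0$ of a finite, nondecreasing, nonconstant function $\varphi$. Then $\varphi=ch_\gamma+c_0$ with $c>0$, and $\gamma\in\mathbb R$ depends only on $J$.

Together with Lemmas 1–3, it leads to the following theorem.

**Theorem 1** *Under Assumption 1, suppose that $(\hat\theta_n-b_n)/a_n\Rightarrow W$ for a nondegenerate real random variable $W$. Then there are $\gamma\ge0$, $c>0$, $c_0\in\mathbb R$ and a variable $U\in(0,1]$ independent of $\Gamma_m$ such that*
$$W\overset d=c\,h_\gamma(U\Gamma_m)+c_0 .$$
*Moreover, $\varphi_n\to ch_\gamma+c_0$ pointwise, and $Q-\theta_0$ is regularly varying at zero with index $\gamma$. If $b_n=\theta_0$, then $\gamma>0$ and $c_0=0$.*

PROOF. *Step 1: comparison of sample sizes.* By Carathéodory's theorem, a finite score is attained using at most $m+1$ observations. Exchangeability therefore gives, for $m<n\le N$,
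$$\Pr(\hat\theta_n=\hat\theta_N\mid\hat\theta_N)\ge\binom n{m+1}\Big/\binom N{m+1}.\tag{3.3}$$
Choose $w_1<w_2$, $\kappa>0$ and $L$ such that $\Pr(W<w_1)>2\kappa$, $\Pr(W>w_2)>2\kappa$ and $\Pr(|W|\ge L)<\kappa$. By (3.3), there is $\lambda>1$ such that $\Pr(\hat\theta_n\ne\hat\theta_N)\le\kappa$ for large $n$ and $n/\lambda\le N\le\lambda n$.

Write $(\hat\theta_N-b_n)/a_n=\alpha W_N+\beta$, with $\alpha=a_N/a_n$ and $\beta=(b_N-b_n)/a_n$. For large $n$, this variable falls below $w_1$ with probability greater than $\kappa$, and likewise above $w_2$. Hence $\beta-\alpha L<w_1$ and $\beta+\alpha L>w_2$. This bounds $\alpha$ away from zero. Exchanging $n$ and $N$ bounds it above, and then $\beta$ is bounded too.

Iterating finitely often shows that, for each integer $k\ge1$, the sequence $(a_{kn}/a_n,\ (b_{kn}-b_n)/a_n)$ is relatively compact in $(0,\infty)\times\mathbb R$.

*Step 2: subsequential limits of $\varphi_n$.* By Helly's theorem and a diagonal argument, every subsequence has a further subsequence along which these pairs converge to some $(\alpha_k,\beta_k)$ for all $k$, and $\varphi_n\to\varphi$ pointwise in $[-\infty,\infty]$.

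Let $J_n(s)$ and $J(s)$ be the quantiles of level $1-e^{-s}$ of $\hat\theta_n$ and $W$. For fixed $s,\eta$ and large $n$, Lemma 1(c) gives
$$Q\Big(\frac{(1-\eta)s}n\Big)\le J_n(s)\le Q\Big(\frac{s+\log C_\eta}{(1-\eta)n}\Big).$$
Also $(J_n-b_n)/a_n\to J$ at the continuity points of $J$. Apply this with sample size $kn$ and $s=kz$. For all $z$ outside a countable set,
$$\varphi((1-\eta)z)\le\alpha_kJ(kz)+\beta_k\le\varphi\Big(\frac{z+k^{-1}\log C_\eta}{1-\eta}\Big).\tag{3.4}$$
Since $k$ and $z$ may vary, $\varphi$ is finite. It is nonconstant, since otherwise $J$ would be constant. Letting $k\to\infty$ and then $\eta\downarrow0$, and using monotonicity, we get $\alpha_kJ(kz)+\beta_k\to\varphi(z)$ at the continuity points of $\varphi$. Thus $\varphi=ch_\gamma+c_0$, and $\gamma$ is the same for all subsequences.

*Step 3: regular variation.* Put $d_n=Q(2/n)-Q(1/n)$. By Step 2, $d_n>0$ for large $n$, and along the full sequence
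$$\frac{Q(z/n)-Q(1/n)}{d_n}\to\frac{h_\gamma(z)-h_\gamma(1)}{h_\gamma(2)-h_\gamma(1)}.$$
In particular $d_{2n}/d_n\to2^{-\gamma}$. The sum $\sum_{j\ge1}d_{2^jn}=Q(1/n)-\theta_0$ is finite, so $\gamma\ge0$. The same sum shows that $\{Q(1/n)-\theta_0\}/d_n\to1/(2^\gamma-1)$, read as $\infty$ when $\gamma=0$. Hence
$$\frac{Q(z/n)-\theta_0}{Q(1/n)-\theta_0}\to z^\gamma .$$
Since $Q$ is monotone, this is regular variation. If $b_n=\theta_0$, it gives $\varphi(z)=z^\gamma\varphi(1)$, so $\gamma>0$ and $c_0=0$.

*Step 4: $W$ determines $c$ and $c_0$.* Use (3.4) with $k=1$, for which $(\alpha_1,\beta_1)=(1,0)$, and let $z\to\infty$. If $\gamma=0$, we obtain $J(z)-c\log z\to c_0$, which determines both constants.

If $\gamma>0$, we obtain $J(z)/z^\gamma\to c$, and (3.4) also shows that $W\ge c_0$. Fix $z>0$. By Lemma 1(c), there is $k$ such that $\Pr\{\hat\theta_{kn}\le Q(z/n)\}\ge1/2$ for large $n$. By (3.3), $\Pr\{W_n\le\varphi_n(z)\}$ then stays away from zero, so $\Pr\{W\le\varphi(z)\}>0$. Letting $z\downarrow0$ identifies $c_0$ as the lower endpoint of $W$.

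Therefore $\varphi_n\to\varphi$ along the full sequence. By Lemma 3 and the injectivity of $\varphi$, $Z_n$ converges in distribution to some $Z>0$ with $\varphi(Z)\overset d=W$. Lemma 2 completes the proof. ∎

In particular, every nondegenerate limit law has a density.

### 3.2 Existence of the limit distribution

A set is *definable* if it belongs to the structure $\mathbb R_{\rm an,exp}$. This means that it is obtained by finitely many Boolean operations and projections from inequalities involving polynomials, $\exp$, and restrictions to compact boxes of functions analytic near those boxes. A function is definable if its graph is. Logarithms, real powers and semialgebraic functions are definable.

Call $F:\mathbb R^r\to[0,\infty]$ *tame* if for every $\delta>0$ there is a definable $F_\delta:\mathbb R^r\to[0,\infty]$ with $e^{-\delta}F_\delta\le F\le e^\delta F_\delta$.

ASSUMPTION 2. $(X,Y)$ is distributed as $T(\xi)$, where $T$ is a definable map and the random vector $\xi$, of any dimension, has a tame Lebesgue density.

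For instance, one may combine Cobb–Douglas, CES, translog or piecewise linear frontiers with uniform, beta, gamma, truncated normal or lognormal variables. Finite mixtures, finitely valued inputs and a positive share of fully efficient units are allowed. The simulation design in Section 4 of Jeong (2004) satisfies Assumption 2.

We need three published facts. Here $\mathbb R_{\rm an}$ denotes the structure without the unrestricted exponential.

- **(F1)** $\mathbb R_{\rm an,exp}$ is o-minimal: definable subsets of the line are finite unions of points and intervals (van den Dries, Macintyre and Marker, 1994). Hence $C^k$ cell decomposition holds, and definable functions of one variable have one-sided limits in $[-\infty,\infty]$ (van den Dries, 1998).
- **(F2)** Every definable function is piecewise given by terms built from $\mathbb R_{\rm an}$-definable functions, $\exp$ and $\log$ (van den Dries, Macintyre and Marker, 1994, Section 4).
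- **(F3)** Let $M\subset K$ be elementary extensions of $\mathbb R_{\rm an}$, with $K$ the definable closure of $M$ and $j$ further elements. For the valuation whose ring consists of the elements bounded by a real number, the value group of $K$ has $\mathbb Q$-dimension at most $j$ modulo that of $M$ (van den Dries, Macintyre and Marker, 1994, Section 3; van den Dries, 1997, Section 5).

The next two lemmas show that tameness is preserved by integration. They are tools, and we claim no priority for them. For subanalytic integrands, exact results are due to Comte, Lion and Rolin (2000) and Cluckers and Miller (2011). The proof below adapts Rosenlicht's (1983) asymptotic integration in Hardy fields of finite rank.

**Lemma 4** *Let $f:\mathbb R^r\times\mathbb R\to(0,\infty)$ be definable, and let $\delta>0$. There is a finite family of definable functions such that, for every $a\in\mathbb R^r$ and all but finitely many $t$, some member $G$ satisfies*
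$$\partial_tG(a,t)\text{ exists and }e^{-\delta}<\partial_tG(a,t)/f(a,t)<e^\delta.\tag{3.5}$$

PROOF. Suppose not. By the compactness theorem, an elementary extension of $\mathbb R_{\rm an,exp}$ contains a point $(a,t)$ at which (3.5) fails for every definable $G$, and such that $t\neq h(a)$ for every definable $h$. Let $M$ and $N$ be the definable closures of $\mathbb R\cup\{a\}$ and $M\cup\{t\}$. They are elementary substructures, and $t\notin M$.

By (F1), an $M$-definable property of $t$ holds on an open interval around $t$ with endpoints in $M\cup\{\pm\infty\}$. Elements of $N$ can therefore be identified with germs at $t$ of $M$-definable functions. Differentiation, written $g\mapsto\dot g$, is a derivation of $N$ with kernel $M$.

Write $g\preceq h$ if $|g|\le C|h|$ for some real $C$. Write $g\asymp h$ if $g\preceq h\preceq g$, and $g\prec h$ if $h\preceq g$ fails. Then
$$\text{no }G\in N\text{ satisfies }\dot G\asymp f,\tag{3.6}$$
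since a real multiple of such a $G$ would satisfy (3.5).

Call $g\in N$ *near* if $g-c\preceq1$ for some $c\in M$, and *far* otherwise. We claim that
$$g\text{ near and }w\text{ far}\quad\Longrightarrow\quad\dot g\prec\dot w.\tag{3.7}$$
Otherwise $0<|\dot w|\le C|\dot g|$ and $|g-c|\le C$ on an interval as above, for a real $C$. Take a point $t_0\in M$ of this interval. Cauchy's mean value theorem gives $|w(t)-w(t_0)|\le2C^2$, so $w$ is near. This proves (3.7).

For $w\in N\setminus M$, put $\Lambda(w)=\log|\dot w/f|$. This element is far. Otherwise $\dot w/f\asymp e^c$ with $c\in M$, and $G=e^{-c}w$ contradicts (3.6).

Now let $w$ be far, and write $l=\Lambda(w)$. Then $\dot l\prec\dot w$. Otherwise $h=\dot w/\dot l\preceq1$ is near, so $\dot h\prec\dot w$ by (3.7). The derivative of $f/\dot w$ is $-\dot lf/\dot w$, so $G=-hf/\dot w$ satisfies
$$\dot G=f\,(1-\dot h/\dot w)\asymp f,$$
again contradicting (3.6).

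Define $w_0=t$, $w_{k+1}=\Lambda(w_k)$ and $g_k=\dot w_k/f$. We have shown that $w_1,w_2,\dots$ are far and $\dot w_1\succ\dot w_2\succ\cdots$. A nontrivial finite integer combination of the elements $w_{k+1}=\log|g_k|$ thus has derivative $\asymp\dot w_j$ for some $j\ge1$, and it is far by (3.7). Hence the valuations of $g_0,g_1,\dots$ are $\mathbb Q$-linearly independent modulo the value group of $M$.

By (F2), $f(a,t)$ is the value of a term. Let $e_1,\dots,e_j$ be the values of its subterms that begin with $\exp$ or $\log$, innermost first. Let $K$ be the $\mathbb R_{\rm an}$-definable closure of $M,t,e_1,\dots,e_j$, so that $f\in K$. An $\mathbb R_{\rm an}$-definable function agrees, on each cell of a suitable decomposition, with an $\mathbb R_{\rm an}$-definable $C^1$ function on an open set. The chain rule therefore shows, by induction on $i$, that $\dot e_i\in K$, and then that $K$ is closed under differentiation.

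Since $g_0=1/f$ and $g_{k+1}=\dot g_k/(g_kf)$, every $g_k$ lies in $K$. This contradicts (F3). ∎

**Lemma 5** *(a) Tameness is preserved by products, quotients, composition with definable maps, and infima, suprema or Lebesgue integrals over some of the variables.*

*(b) A tame function of one variable has limits in $[0,\infty]$ at $0+$ and at $\infty$. If it is positive and finite near $0+$, it is asymptotically equivalent there to a definable function.*

PROOF. (a) Only integration needs an argument. By Tonelli's theorem and the definition of tameness, it suffices to integrate a definable $F(a,t)$ over one variable $t$. The set of $a$ for which $F(a,\cdot)=\infty$ on an interval is definable, and the integral is infinite there.

For the other $a$, apply Lemma 4 to the function equal to $F$ where $0<F<\infty$ and to $1$ elsewhere. By cell decomposition, $\{t\mid 0<F(a,t)<\infty\}$ is, up to finitely many points, a disjoint union of boundedly many intervals with endpoints definable in $a$. On each of them, one member $G$ of the family is $C^1$ and satisfies (3.5). The sum of the increments of these functions, possibly infinite, is definable in $a$. It lies within a factor $e^{\delta}$ of the integral.

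(b) Each $F_\delta$ has a limit, so $\limsup F\le e^{2\delta}\liminf F$ for every $\delta$. Applied to $F/F_1$, this shows that $F\sim cF_1$ for some $c\in(0,\infty)$. ∎

**Lemma 6** *Under Assumptions 1–2, $D$ is tame and $Z_n$ converges in distribution.*

PROOF. By Lemma 5(a), the probability that $k$ labelled observations fall in a member of a definable family of sets is a tame function of the parameter. Thus $D$, $t\mapsto D(t-)$, $V$ and $R$ are tame.

Fix $k$ and $\delta$. Take definable $V_\delta,R_\delta$ within a factor $e^\delta$ of $V,R$, and use them in place of $V,R$ to define measures $\nu^\delta_{k,s}$ on $[0,\infty)^2$. For all $L,u\ge0$,
$$\nu^\delta_{k,s}([0,L]\times[0,u])=s^k\Pr\{A_k\text{ is a basis},\ sV_\delta(A_k)\le L,\ R_\delta(A_k)\le u\}$$
is tame in $s$, and it is bounded by (3.1). It therefore converges as $s\to\infty$. Hence $\nu^\delta_{k,s}$ converges vaguely.

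Take a continuous test function with compact support. By uniform continuity and (3.1), the difference between its integrals against $\nu_{k,s}^\delta$ and $\nu_{k,s}$ tends to zero with $\delta$, uniformly in $s$. So $\nu_{k,s}$ converges vaguely as well. The claim follows from (3.2) and the tightness of $Z_n$. ∎

Combining Lemmas 2, 3 and 6, we arrive at the main theorem. In it, $U$ denotes a variable in $(0,1]$ that is independent of $\Gamma_{p+q}$ and whose law depends on $P$ and $(x_0,y_0)$.

**Theorem 2** *Let Assumptions 1–2 hold.*

*(a) If $D(\theta_0)>0$, then $\Pr(\hat\theta_n\ne\theta_0)\to0$ exponentially fast.*

*If $D(\theta_0)=0$, the limit*
$$\gamma=\lim_{t\downarrow0}\frac{\log t}{\log D(\theta_0+t)}\in[0,\infty]$$
*exists, and the following hold.*

*(b) If $0<\gamma<\infty$, then*
$$\frac{\hat\theta_n-\theta_0}{Q(1/n)-\theta_0}\Rightarrow(U\Gamma_{p+q})^\gamma .$$
*All moments of positive order converge when $\hat\theta_n$ is replaced by $\hat\theta_n\wedge(\theta_0+1)$.*

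*(c) If $\gamma=0$, then*
$$\frac{\hat\theta_n-Q(1/n)}{Q(e/n)-Q(1/n)}\Rightarrow\log(U\Gamma_{p+q}).$$

*(d) If $\gamma=\infty$, no centering and scaling gives a nondegenerate limit.*

*If $P$ has a bounded density and a finite moment of some positive order, then (b) or (c) applies.*

PROOF. Part (a) is Lemma 1(c) with $t=\theta_0$.

Let $D(\theta_0)=0$. By Lemmas 5 and 6, $D(\theta_0+t)\sim D_*(t)$ as $t\downarrow0$, where $D_*$ is definable, positive and tends to zero. By (F1), $D_*$ has near zero a definable $C^2$ inverse $Q_*$ with positive derivative. Moreover,
$$Q(s)-\theta_0=Q_*\big(s(1+o(1))\big)\qquad\text{as }s\downarrow0.\tag{3.8}$$
Put $S(s)=s\,dQ_*(s)/ds$. The definable function $S/Q_*$ has a limit in $[0,\infty]$ at zero. By l'Hôpital's rule, $\log Q_*(s)/\log s$ has the same limit. Thus $\gamma$ exists and equals $\lim S/Q_*$. Integrating the logarithmic derivative of $Q_*$ gives
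$$Q_*(zs)/Q_*(s)\to z^\gamma\qquad\text{as }s\downarrow0.\tag{3.9}$$
The convergence is locally uniform in $z>0$ if $\gamma<\infty$. If $\gamma=\infty$, the limit is zero for every $z<1$. In that case $Q-\theta_0$ is not regularly varying, by (3.8), and Theorem 1 gives (d).

If $0<\gamma<\infty$, then (3.8) and (3.9) give $\varphi_n(z)\to z^\gamma$ for the normalization in (b).

If $\gamma=0$, both $S$ and $Q_*$ tend to zero. The ratio of their derivatives is $d\log S/d\log s$. It has a limit by (F1), and by l'Hôpital's rule this limit is $\lim S/Q_*=0$. So $S$ is slowly varying, and
$$\frac{Q_*(zs)-Q_*(s)}{S(s)}=\int_1^z\frac{S(us)}{S(s)}\,\frac{du}u\to\log z$$
locally uniformly. By (3.8), $\varphi_n(z)\to\log z$ for the normalization in (c).

In both cases, Lemmas 6 and 2 give $Z_n\Rightarrow U\Gamma_m$. Lemma 3 gives $U>0$ and the stated limits.

For the moments in (b), let $a_n=Q(1/n)-\theta_0$. The function $D(\theta_0+\cdot)$ is positive, nondecreasing and regularly varying with index $1/\gamma$, and $nD(\theta_0+a_n)\to1$. Potter's bounds give $nD(\theta_0+a_nw)\ge cw^{1/(2\gamma)}$ for large $n$ and $1\le w<1/a_n$. Lemma 1(c) then gives uniform integrability of every positive power.

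Finally, suppose that $P$ has a bounded density and a finite moment of order $\delta>0$. Splitting at $|(X,Y)|=L$ gives
$$D(\theta_0+t)\le\Pr\{\theta_0\le\ell_{\pi_0}(X,Y)\le\theta_0+t\}\le C(tL^{m-1}+L^{-\delta}).$$
With $L=t^{-1/m}$, this is $O(t^c)$ for some $c>0$. Hence $D(\theta_0)=0$ and $\gamma<\infty$. ∎

### 3.3 Confidence intervals

The rate, the index $\gamma$ and the law of $U$ need not be estimated. We apply subsampling (Politis and Romano, 1994) to a self-normalized statistic.

Split a block of observations into two equal halves, with DEA scores $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$. Put
$$\mathcal T(\theta)=\frac{\min(\hat\theta^{(1)},\hat\theta^{(2)})-\theta}{|\hat\theta^{(1)}-\hat\theta^{(2)}|},$$
with an arbitrary fixed value if the scores are equal or any of the quantities is infinite.

Let $l\to\infty$ and $l/n\to0$, and fix $0<\alpha<1$. Let $\hat c$ be the empirical $(1-\alpha)$-quantile of $\mathcal T(\hat\theta_n)$ over $\lfloor n/(2l)\rfloor$ disjoint blocks of size $2l$. From two halves of the whole sample, each of size $\lfloor n/2\rfloor$, compute
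$$L_n=\min(\hat\theta^{(1)},\hat\theta^{(2)})-\hat c\,|\hat\theta^{(1)}-\hat\theta^{(2)}|.$$

**Corollary 1** *Under Assumption 1, suppose that $(\hat\theta_n-\theta_0)/a_n$ has a nondegenerate limit for some sequence $a_n>0$, as it does in Theorem 2(b). Then $\Pr(L_n\le\theta_0\le\hat\theta_n)\to1-\alpha$ and $\hat\theta_n-L_n=O_P(a_n)$.*

PROOF. By Theorem 1, the limit is $W=c(U\Gamma_m)^\gamma$ with $\gamma>0$, so it has a positive density on $(0,\infty)$. Also $a_n\sim\{Q(1/n)-\theta_0\}/c$ is regularly varying with index $-\gamma$. Thus $a_n/a_l\to0$ and $a_{\lfloor n/2\rfloor}=O(a_n)$.

As the block size grows, $\mathcal T(\theta_0)\Rightarrow\min(W,\tilde W)/|W-\tilde W|$, where $\tilde W$ is an independent copy of $W$. The distribution function of this limit is continuous, and strictly increasing on $(0,\infty)$. By independence, the empirical distribution function of $\mathcal T(\theta_0)$ over the small blocks converges to it in probability.

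On a small block, $\mathcal T(\hat\theta_n)-\mathcal T(\theta_0)=O_P(a_n/a_l)$, with the same law for every block. So the fraction of blocks on which this difference exceeds a fixed positive number in absolute value tends to zero in mean. Hence $\hat c$ converges in probability to the $(1-\alpha)$-quantile of the limit. Slutsky's lemma and $\theta_0\le\hat\theta_n$ give both claims. ∎

## 4 Examples

Choose a basis $e_1,\dots,e_{m-1}$ of $\{\pi\in\mathbb R^m\mid\pi_x'x_0=0\}$, and put
$$z_j=\ell_{e_j}(x,y),\qquad w=\ell_{\pi_0}(x,y)-\theta_0 .$$
Up to scale and the choice of basis, these are the coordinates of Jeong (2004) with the supporting plane subtracted. We have $w\ge0$ on $\Psi$. For $\pi=\pi_0-\sum\lambda_je_j$, we have $\ell_\pi=\theta_0+w-\lambda'z$.

Given $\beta>-1$ and $r_1,\dots,r_{m-1}\in[1,\infty]$, write
$$\sigma=1+\beta+\sum_j1/r_j .$$
In this section, $\asymp$ means that the ratio of the two sides lies between two positive constants.

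**Kinks, flat directions and irregular densities.** Suppose that, for small $w$, the support is $\{z\in\mathcal Z,\ w\ge g(z)\}$, where $\mathcal Z$ is a bounded neighbourhood of zero. Suppose that $g(z)\asymp\sum_{r_j<\infty}|z_j|^{r_j}$ and that the density there is $\asymp(w-g(z))^\beta$. The values $r_j=1,2,\infty$ correspond to a kink, ordinary curvature and a flat direction.

Then $\Pr(w\le t)=O(t^\sigma)$. Conversely, each halfspace $\{w-\lambda'z\le t\}$ contains at least half of the box $\{|z_j|\le ct^{1/r_j},\ t/2\le w\le t\}$. For small $c$, the density on this box is $\asymp t^\beta$. Hence $D(\theta_0+t)\asymp t^\sigma$.

Under Assumptions 1–2, the ratio $D(\theta_0+t)/t^\sigma$ converges by Lemma 5. Theorem 2 then gives, for some $c>0$,
$$n^{1/\sigma}(\hat\theta_n-\theta_0)\Rightarrow c\,(U\Gamma_m)^{1/\sigma}.$$

**A limit that can be simulated.** If there are no kinks and the density has an exact scaling limit, the law can be described without Assumption 2. The argument is the point process method used by Knight (2001) for linear programming estimators.

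**Proposition 1** *Under Assumption 1, let all entries of $\pi_0$ be positive, and let all $r_j\in(1,\infty]$. Suppose that $(z,w)$ has a density $f$ such that, as $a\downarrow0$,*
$$a^{-\beta}f(a^{1/r_1}z_1,\dots,a^{1/r_{m-1}}z_{m-1},aw)\to\psi(z,w)$$
*in $L^1$ on each set $E_M=\{0\le w\le M(1+|z|)\}$, where $\psi$ is positive near $(0,1)$. Let $(z_i,w_i)$ be the points of a Poisson process with intensity $\psi$. Then $n^{1/\sigma}(\hat\theta_n-\theta_0)$ converges in total variation to*
$$\sup_{\lambda\in\mathbb R^{m-1}}\ \inf_i\,(w_i-\lambda'z_i),$$
*the height at $z=0$ of their lower convex hull.*

PROOF. Let $a=n^{-1/\sigma}$, and divide the coordinates $z_j$ and $w$ of the observations by $a^{1/r_j}$ and $a$. On each $E_M$ the intensity of the rescaled sample converges to $\psi$ in $L^1$. So the sample can be coupled to agree with the Poisson process on $E_M$ with probability tending to one. By (2.1), $(\hat\theta_n-\theta_0)/a$ is the displayed functional of the rescaled sample, with $\lambda$ restricted to a certain set. This set eventually contains any given ball, because $\pi_0$ has positive entries and $r_j>1$.

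Being a scaling limit, the measure $\psi\,dz\,dw$ is homogeneous of degree $\sigma>0$ under these dilations. Its mass over each open orthant of $z$ is positive, and hence infinite. Choose one Poisson point over each orthant, and let $F(\lambda)$ be the minimum of $w-\lambda'z$ over the chosen points. Then $F$ is bounded above and tends to $-\infty$ as $|\lambda|\to\infty$. With probability tending to one as $M\to\infty$, the chosen points lie in $E_M$, $F\le M$ everywhere, and $F<0$ for $|\lambda|>M$.

On this event, consider any configuration in $\{w\ge0\}$ that agrees with the Poisson process on $E_M$. The choice $\lambda=0$ gives a nonnegative value, so only $|\lambda|\le M$ matters. For such $\lambda$, points outside $E_M$ have $w-\lambda'z>M$ and do not affect the infimum. The two functionals therefore coincide. ∎

In the regular case, the frontier is $w=g(z)=z'Gz+o(|z|^2)$ with $G$ positive definite, and the density is continuous up to the frontier with value $f_0>0$ at the origin. The entries of $\pi_0$ are positive, since otherwise free disposability would put a segment in $\Psi\cap\{w=0\}$. Convexity gives $g(z)\ge c\min(|z|^2,|z|)$, so the rescaled supports meet $E_M$ in a uniformly bounded set. By dominated convergence, Proposition 1 applies with $r_j=2$, $\beta=0$ and $\psi=f_0I[w\ge z'Gz]$. This recovers the rate $n^{-2/(p+q+1)}$ and the paraboloid limit in Theorem 1 of Jeong (2004).

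Under constant returns to scale, let $z_1$ run along the ray through the frontier point, with the apex of the cone at $z_1=-1$, and write $\tilde z=(z_2,\dots,z_{m-1})$. Suppose that $\pi_0$ has positive entries and that $f$ is continuous and positive on a compact support. Suppose that, for small $w$, this support is
$$\{z_1\in\mathcal I,\ w\ge(1+z_1)\,g(\tilde z/(1+z_1))\},$$
where $\mathcal I\subset(-1,\infty)$ is a compact interval with zero in its interior, and $g(\tilde z)=\tilde z'G\tilde z+o(|\tilde z|^2)$ is convex with $G$ positive definite. The same argument applies with $r=(\infty,2,\dots,2)$. It identifies the limit of $n^{2/(p+q)}(\hat\theta_n-\theta_0)$ through the intensity
$$\psi(z,w)=f(z_1,0,0)\,I\big[z_1\in\mathcal I,\ w\ge\tilde z'G\tilde z/(1+z_1)\big].$$

**Lognormal inefficiency.** Let $X=e^\zeta X^*$, where $(X^*,Y)$ satisfies Assumption 2, the entries of $X^*$ are bounded away from zero, and $\zeta$ is an independent lognormal variable. Then $(X,Y)$ satisfies Assumption 2, and $(X^*,Y)\in\Psi$ almost surely. Hence $w\ge c\zeta$ for some $c>0$, and $D(\theta_0+t)\le\Pr(\zeta\le t/c)=o(t^k)$ for every $k$. So $\gamma=0$ at every point satisfying Assumption 1. The limit is the logarithmic law of Theorem 2(c). By Theorem 1, no scaling of $\hat\theta_n-\theta_0$ alone has a nondegenerate limit.

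**Smoothness cannot replace tameness.** Let $p=q=1$. Take an even $C^\infty$ function $g$ with $g(0)=0$ whose second derivative has the following properties:

- it is nondecreasing and positive on $(0,1]$;
- it vanishes to infinite order at zero;
- it equals a constant $c_k$ on $[s_k,ks_k]$, where $ks_k\to0$.

A rapidly convergent sum of smooth steps provides such a second derivative. Let $(z,w)$ be uniform on $\{|z|\le1,\ g(z)\le w\le g(z)+1\}$, with $g$ small enough for the frontier to be increasing in the original coordinates. The frontier is $C^\infty$ and strictly convex, and the density is constant.

Symmetry and convexity give $D(\theta_0+t)\asymp tg^{-1}(t)$. Since $g$ is flat at zero, $\log D(\theta_0+t)/\log t\to1$. If a nondegenerate limit existed, Theorem 1 would therefore hold with $\gamma=1$, and $D(\theta_0+t)/t$ would be slowly varying.

However, $c_kz^2/8\le g(z)\le c_kz^2/2$ on $[2s_k,ks_k]$. With $u_k=g(2s_k)\to0$, this gives $g^{-1}(4\lambda^2u_k)\ge\lambda g^{-1}(u_k)$ for every fixed $\lambda\ge1$ and all large $k$. For large $\lambda$, this contradicts slow variation. Thus no centering and scaling of $\hat\theta_n$ has a nondegenerate limit.

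## References

CAMPI, M. C. AND GARATTI, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs, *SIAM Journal on Optimization*, **19**, 1211–1230.

CLUCKERS, R. AND MILLER, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms, *Duke Mathematical Journal*, **156**, 311–348.

COMTE, G., LION, J.-M. AND ROLIN, J.-P. (2000). Nature log-analytique du volume des sous-analytiques, *Illinois Journal of Mathematics*, **44**, 884–888.

DE HAAN, L. AND FERREIRA, A. (2006). *Extreme Value Theory: An Introduction*, Springer.

GIJBELS, I., MAMMEN, E., PARK, B. U. AND SIMAR, L. (1999). On estimation of monotone and concave frontier functions, *Journal of the American Statistical Association*, **94**, 220–228.

HAYAKAWA, S., LYONS, T. AND OBERHAUSER, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample, *Probability Theory and Related Fields*, **185**, 705–746.

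JEONG, S.-O. (2004). Asymptotic distribution of DEA efficiency scores, Discussion Paper 0425, Institut de statistique, Université catholique de Louvain.

JEONG, S.-O. AND PARK, B. U. (2006). Large sample approximation of the distribution for convex-hull estimators of boundaries, *Scandinavian Journal of Statistics*, **33**, 139–151.

KNEIP, A., PARK, B. U. AND SIMAR, L. (1998). A note on the convergence of nonparametric DEA estimators for production efficiency scores, *Econometric Theory*, **14**, 783–793.

KNEIP, A., SIMAR, L. AND WILSON, P. W. (2008). Asymptotics and consistent bootstraps for DEA estimators in nonparametric frontier models, *Econometric Theory*, **24**, 1663–1697.

KNEIP, A., SIMAR, L. AND WILSON, P. W. (2016). Testing hypotheses in nonparametric models of production, *Journal of Business and Economic Statistics*, **34**, 435–456.

KNIGHT, K. (2001). Limiting distributions of linear programming estimators, *Extremes*, **4**, 87–103.

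PARK, B. U., JEONG, S.-O. AND SIMAR, L. (2010). Asymptotic distribution of conical-hull estimators of directional edges, *Annals of Statistics*, **38**, 1320–1340.

POLITIS, D. N. AND ROMANO, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions, *Annals of Statistics*, **22**, 2031–2050.

ROSENLICHT, M. (1983). The rank of a Hardy field, *Transactions of the American Mathematical Society*, **280**, 659–671.

SIMAR, L., VANHEMS, A. AND WILSON, P. W. (2012). Statistical inference for DEA estimators of directional distances, *European Journal of Operational Research*, **220**, 853–864.

VAN DEN DRIES, L. (1997). T-convexity and tame extensions II, *Journal of Symbolic Logic*, **62**, 14–34.

VAN DEN DRIES, L. (1998). *Tame Topology and O-minimal Structures*, Cambridge University Press.

VAN DEN DRIES, L., MACINTYRE, A. AND MARKER, D. (1994). The elementary theory of restricted analytic fields with exponentiation, *Annals of Mathematics*, **140**, 183–205.

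WAGNER, U. AND WELZL, E. (2001). A continuous analogue of the upper bound theorem, *Discrete and Computational Geometry*, **26**, 205–219.
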